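# A convergence criterion for regularized optimal control of contact in polyconvex elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a polyconvex body that is clamped above a flat obstacle and whose contact boundary satisfies a lower density bound. The contact constraint is replaced by a compliance potential, and a small multiple of the tracking functional is added to the energy. For each coercivity exponent $p\ge2$, we characterize the sequences of potentials and weights that yield convergence for all materials with a one-sided growth condition. Necessity is shown by inhomogeneous materials that are not frame-indifferent. They also show that the reachability assumption of Schiela and Stoecklein can fail. For materials that additionally admit inner variations, we improve the known rate of the power penalty for every $p>3$. For such materials we obtain a logarithmic rate at $p=3$ if the contact and Dirichlet boundaries are separated.

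## 1. Introduction

At finite strain, the deformation of a body pressed against an obstacle is modeled as a global minimizer of a polyconvex energy [1, 5]. Such minimizers need not be unique, and little is known about their regularity. Optimizing the load leads to a bi-level problem with a non-convex lower level [12], which contact also makes non-smooth. The contact constraint is therefore commonly replaced by a penalty. In linear elasticity the resulting error is well understood [3]. At finite strain, the penalty may lower the energies of different minimizers by different amounts, so that the minimizer preferred by the objective disappears.

Schiela and Stoecklein [13] (see also [14]) proved two convergence results for a penalty of power $k$ with parameter $\gamma$. The first assumes that the optimal value can be approached by *reachable* states, that is, by limits of penalized minimizers. The second, [13, Thm. 5.8], adds the tracking functional to the energy with a weight $\varphi(\gamma)$. It assumes that the energy error of the penalty at an optimal control is $o(\varphi(\gamma))$. For homogeneous materials with Ball's growth condition and coercivity in $W^{1,p}$, $p>3$, this error is bounded in [13, Thm. 3.8] by $C\gamma^{-\rho_0}$, where

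$$\rho_0=\frac{p-3}{k(p-3)+p+3}.$$

We know of no better general estimate. No rate is given there for $p\le3$, a range that contains the Mooney–Rivlin model.

In this work, we determine which regularizations converge without any hypothesis on the solutions. We assume that the clamp lies above the obstacle, that the contact boundary has a lower density bound, and that small vertical compressions have a proportionally small cost. General convex compliance potentials $\psi_n$ and weights $\varphi_n$ are admitted. We prove that they give convergence for all such data **if and only if**, for every $c>0$,

$$
\begin{aligned}
&\psi_n(c\varphi_n)=\infty\ \text{ for all large } n, &&\text{if } 2\le p\le3,\\
&\liminf_{n\to\infty}\ \varphi_n^{\frac{p+3}{p-3}}\,\psi_n(c\varphi_n)>0, &&\text{if } p>3 .
\end{aligned}\tag{1.1}
$$

This yields explicit convergent schemes for all $p\ge2$. It also shows that for $p\le 3$ no weight makes the power penalty converge throughout the class. The materials in the necessity proof are inhomogeneous, non-smooth and not frame-indifferent, all of which the basic assumptions of [13] allow.

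Our second result concerns the unchanged scheme of [13] and materials that also admit inner variations. These include all homogeneous isotropic materials with Ball's growth condition. For $p>3$ we raise the exponent $\rho_0$ to

$$\rho=\frac{p-3}{k(p-3)+p+1}.\tag{1.2}$$

For $p=3$ we obtain the rate $(\log\gamma)^{-1/2}$, provided that the contact and Dirichlet boundaries are separated. By the necessity of (1.1), neither rate holds in the larger class.

Several of our tools have been used before. Perturbing the lower level by the objective goes back to Molodtsov, see [11], and we use it as in [13]. Growth conditions for outer and inner variations are discussed in [2]. Lifting a deformation over the obstacle and bounding the violation through Hölder continuity are ideas of [13], the latter based on [8]. Potentials with limited penetration were studied in [6, 9], and maps that shrink the reference domain appear in [10]. The main new ingredients are a balance between the energy of a removed boundary layer and the cost of lifting, and the counterexample.

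Section 2 fixes the setting, and Section 3 estimates the energy error. The control problems are introduced in Section 4. Section 5 contains the convergence theorems and the counterexample, and Section 6 treats specific materials.

## 2. Hyperelastic contact and its regularization

### 2.1. The elastic body

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma=\overline{\Gamma_D\cup\Gamma_N\cup\Gamma_C}$. The three parts are non-empty, disjoint and relatively open. We fix finite exponents $p\ge2$, $s\ge p/(p-1)$ and $r>1$, and set $Y=W^{1,p}(\Omega;\mathbb R^3)$ and $U=L^2(\Gamma_N;\mathbb R^3)$. The admissible sets are

$$
\begin{aligned}
\mathcal A&=\{y\in Y:\ \operatorname{Cof}\nabla y\in L^s,\ \det\nabla y\in L^r,\ \det\nabla y>0\text{ a.e.},\ y=id\text{ on }\Gamma_D\},\\
\mathcal A_c&=\{y\in\mathcal A:\ y_3\ge0\text{ a.e. on }\Gamma_C\}.
\end{aligned}
$$

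The energy under the load $u\in U$ is

$$I(y,u)=I_{\rm strain}(y)-\int_{\Gamma_N}u\cdot y\,ds,\qquad I_{\rm strain}(y)=\int_\Omega\hat W(x,\nabla y)\,dx .$$

We write $\mathbb M^3_+$ for the matrices in $\mathbb M^3=\mathbb R^{3\times3}$ with positive determinant, $\|M\|$ for the Frobenius norm, and $[t]_+=\max\{t,0\}$. The following assumption holds throughout, if necessary after adding a constant to $\hat W$.

**Assumption 2.1.** The function $\hat W:\Omega\times\mathbb M^3_+\to\mathbb R$ has the following properties.

1. $\hat W(x,M)=\mathbb W(x,M,\operatorname{Cof}M,\det M)$, where $\mathbb W$ is measurable in $x$ and convex on $\mathbb M^3\times\mathbb M^3\times(0,\infty)$.
2. $\hat W(x,M)\to\infty$ as $\det M\to0^+$.
3. $\hat W(x,M)\ge c_0(\|M\|^p+\|\operatorname{Cof}M\|^s+(\det M)^r)$ for some $c_0>0$.
4. $id\in\mathcal A_c$ and $I_{\rm strain}(id)<\infty$.

By the Poincaré and trace inequalities, upper bounds for $\|u\|_U$ and $I(y,u)$ give bounds for $\|y\|_Y$ and $I_{\rm strain}(y)$. We also use the compactness of the trace $Y\to L^2(\Gamma)$ and the following theorem of Ball.

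**Theorem 2.2.** *If $y_n\in\mathcal A$ and $I_{\rm strain}(y_n)$ is bounded, then a subsequence converges weakly in $Y$ to some $y\in\mathcal A$. Along it, for every measurable $E\subset\Omega$,*

$$\int_E\hat W(x,\nabla y)\,dx\le\liminf_{n\to\infty}\int_E\hat W(x,\nabla y_n)\,dx .$$

*Proof.* See [1] and [4, proof of Thm. 7.7-1]. The argument based on Mazur's lemma applies on each $E$. ∎

In particular, $m(u):=\min_{\mathcal A_c}I(\cdot,u)$ is attained.

### 2.2. Compliance potentials

A *compliance potential* is a convex, lower semicontinuous function $\psi:\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,0]$. The potential used in [13] is the *power potential*

$$\psi(t)=\frac\gamma k[t]_+^k,\qquad \gamma>0,\quad k>1,\tag{2.1}$$

where $k$ is always kept fixed. We define the penalty and the energy error by

$$P_\psi(y)=\int_{\Gamma_C}\psi(-y_3)\,ds,\qquad \Delta_\psi(u)=m(u)-\min_{y\in\mathcal A}\big(I(y,u)+P_\psi(y)\big)\ge0 .$$

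The minimum is attained, since $P_\psi$ is weakly lower semicontinuous by Fatou's lemma. We call the minimizers *penalized minimizers*.

**Definition 2.3.** A *scheme* is a sequence of compliance potentials $\psi_n$ and weights $\varphi_n>0$ such that $\varphi_n\to0$ and $\psi_n(t)\to\infty$ for every $t>0$. We write $P_n=P_{\psi_n}$ and $\Delta_n=\Delta_{\psi_n}$.

The next lemma is a variant of [13, Lem. 2.9].

**Lemma 2.4.** *Let a scheme be given, let $u_n\rightharpoonup u$ in $U$, and let $y_n\in\mathcal A$ satisfy*

$$\limsup_{n\to\infty}\big(I(y_n,u_n)+P_n(y_n)\big)\le m(u).$$

*Then a subsequence converges weakly to a minimizer $y$ of $I(\cdot,u)$ on $\mathcal A_c$, and $I_{\rm strain}(y_n)\to I_{\rm strain}(y)$ along it.*

*Proof.* Both $I_{\rm strain}(y_n)$ and $P_n(y_n)$ are eventually bounded. Let $y$ be a limit from Theorem 2.2. For $t>0$, the subset of $\Gamma_C$ where $(y_n)_3<-t$ has measure at most $C/\psi_n(t)\to0$. Hence $y\in\mathcal A_c$, and

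$$m(u)\le I(y,u)\le\liminf I(y_n,u_n)\le\limsup I(y_n,u_n)\le m(u).$$

The load terms converge, so the strain energies converge as well. ∎

## 3. Rates for the energy error

We need one assumption on the geometry and one on the material. Both are in force throughout this section.

**Assumption 3.1.** There are $d,\kappa>0$ such that $x_3\ge d$ on $\Gamma_D$, and the surface measure satisfies $|\Gamma_C\cap B_h(x)|\ge\kappa h^2$ for all $x\in\overline{\Gamma_C}$ and $0<h\le1$.

**Assumption 3.2.** Let $D_t=\operatorname{diag}(1,1,1-t)$. There are $K>0$ and $0\le g\in L^1(\Omega)$ such that

$$\hat W(x,D_tM)\le\hat W(x,M)+Kt\big(\hat W(x,M)+g(x)\big)$$

for almost all $x$, all $M\in\mathbb M^3_+$ and $0\le t\le\frac12$.

The density bound follows from the cone condition of [13], and $\Gamma_C$ need not be flat. For a homogeneous $C^1$ energy, Gronwall's lemma gives Assumption 3.2 whenever $e_3\cdot\hat W'(M)M^Te_3\ge-K(\hat W(M)+1)$. It is therefore implied by Ball's condition

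$$\|\hat W'(M)M^T\|\le K(\hat W(M)+1),\tag{3.1}$$

which is used in [13].

The constraint violation is measured by $V(y)=\|[-y_3]_+\|_{L^\infty(\Gamma_C)}\in[0,\infty]$. We first adapt [13, Lem. 3.3].

**Lemma 3.3.** *For every $R>0$ there is $L>0$ such that*

$$m(u)\le I(y,u)+L\,V(y)\qquad\text{for all }y\in\mathcal A,\ \|u\|_U\le R.$$

*Proof.* We may assume $I(y,u)\le m(u)$. Since $m(u)\le I(id,u)$, both $I_{\rm strain}(y)$ and $m(u)-I(y,u)$ are bounded in terms of $R$. This settles the case $V(y)>d/2$.

Otherwise, set

$$\tilde y=y+V(y)\min\{1,[1-y_3/d]_+\}\,e_3 .$$

Then $\nabla\tilde y=D_t\nabla y$, where $t=V(y)/d$ on $\{0<y_3<d\}$ and $t=0$ elsewhere. Moreover, $\tilde y=id$ on $\Gamma_D$ and $\tilde y_3\ge0$ on $\Gamma_C$. Thus $\tilde y\in\mathcal A_c$, and

$$I(\tilde y,u)-I(y,u)\le\Big(\frac Kd\big(I_{\rm strain}(y)+\|g\|_{L^1}\big)+\|u\|_{L^1(\Gamma_N)}\Big)V(y).\qquad∎$$

For a penalized minimizer $y$, the lemma reads

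$$\Delta_\psi(u)+P_\psi(y)\le L\,V(y).\tag{3.2}$$

In particular,

$$\Delta_\psi(u)\le L\delta\qquad\text{if }\psi=\infty\text{ on }(\delta,\infty).\tag{3.3}$$

### 3.1. An estimate for general potentials

**Definition 3.4.** A scheme is *$p$-balanced* if (1.1) holds for every $c>0$.

**Proposition 3.5.** *A $p$-balanced scheme satisfies $\Delta_n(u)/\varphi_n\to0$ for every $u\in U$.*

*Proof.* For $p\le3$ this follows from (3.3). Let $p>3$ and $\beta=1-3/p$, and let $y_n$ be penalized minimizers. By (3.2), it suffices to prove $V_n:=V(y_n)=o(\varphi_n)$.

Suppose that $V_n\ge2c\varphi_n$ along a subsequence, for some $c>0$. The $y_n$ are continuous, so there are $x_n\in\overline{\Gamma_C}$ with $(y_n)_3(x_n)=-V_n$. We may assume that $x_n\to\bar x$ and that the conclusions of Lemma 2.4 hold with limit $y$.

Let $B$ be a ball centered at $\bar x$. Convergence of the strain energies and lower semicontinuity on $\Omega\setminus B$ give

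$$\limsup_{n\to\infty}\ c_0\int_{\Omega\cap B}\|\nabla y_n\|^p\,dx\le\int_{\Omega\cap B}\hat W(x,\nabla y)\,dx .$$

The right-hand side tends to zero with the radius of $B$. Fix $\Lambda>0$ and put $h_n=\Lambda\varphi_n^{1/\beta}$. Morrey's inequality yields

$$\operatorname*{osc}_{\overline\Omega\cap B_{h_n}(x_n)}y_n\le Ch_n^\beta\|\nabla y_n\|_{L^p(\Omega\cap B_{Ch_n}(x_n))}=o(\varphi_n).$$

Hence $-(y_n)_3\ge V_n/2$ on $\Gamma_C\cap B_{h_n}(x_n)$ for large $n$. By (3.2) and the convexity of $\psi_n$,

$$LV_n\ge\kappa h_n^2\,\psi_n(V_n/2)\ge\kappa\Lambda^2\varphi_n^{2/\beta}\,\frac{V_n}{2c\varphi_n}\,\psi_n(c\varphi_n).$$

Since $2/\beta-1=(p+3)/(p-3)$, the lower limit in (1.1) is at most $2cL/(\kappa\Lambda^2)$. As $\Lambda$ is arbitrary, this is a contradiction. ∎

### 3.2. Improved rates by inner variations

More can be proved if the reference domain may be reparametrized.

**Assumption 3.6.** There is $K>0$ such that

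$$\hat W(\tilde x,MA)\le\hat W(x,M)+K\big(|x-\tilde x|+\|A-Id\|\big)\big(\hat W(x,M)+1\big)$$

for all $x,\tilde x\in\Omega$, $M\in\mathbb M^3_+$ and $\|A-Id\|\le\frac12$.

This holds for every homogeneous isotropic $C^1$ energy with (3.1), cf. [2]. Indeed, isotropy makes $M^T\hat W'(M)$ symmetric, so that

$$\|M^T\hat W'\|^2=\operatorname{tr}\big((M^T\hat W')^2\big)=\operatorname{tr}\big((\hat W'M^T)^2\big)\le\|\hat W'M^T\|^2 .$$

Gronwall's lemma along $t\mapsto M(Id+t(A-Id))$ then gives the assumption.

**Theorem 3.7.** *Let Assumptions 3.1, 3.2 and 3.6 hold, let $\psi$ be the power potential (2.1), and let $R>0$. There is $C>0$ such that the following holds for all sufficiently large $\gamma$, all $\|u\|_U\le R$ and all penalized minimizers $y$.*

1. *If $p>3$, then $\Delta_\psi(u)+P_\psi(y)+V(y)\le C\gamma^{-\rho}$, with $\rho$ from (1.2).*
2. *If $p=3$ and $\overline{\Gamma_C}\cap\overline{\Gamma_D}=\emptyset$, then $\Delta_\psi(u)+P_\psi(y)\le C(\log\gamma)^{-1/2}$.*

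*Proof.* Set $Z=m(u)-I(y,u)=\Delta_\psi(u)+P_\psi(y)$. The quantities $Z$, $I_{\rm strain}(y)$ and $\|y\|_Y$ are bounded in terms of $R$. All constants below are independent of $\gamma$, $u$ and $y$.

*Step 1: an inward flow.* For $p=3$, choose $d_1>0$ with $\operatorname{dist}(\Gamma_C,\Gamma_D)\ge3d_1$. For $p>3$, use the uniform Hölder bound on $y$ to choose $d_1>0$ such that $y_3>0$ within distance $4d_1$ of $\Gamma_D$. Let $\eta:\mathbb R^3\to[0,1]$ be smooth, equal to $0$ within distance $d_1$ of $\Gamma_D$, and equal to $1$ at distance at least $2d_1$.

There is $\xi\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ with $\xi\cdot\nu\le-1$ a.e. on $\Gamma$, where $\nu$ is the outer normal [7, Lem. 1.5.1.9]. Let $\Phi_t$ be the flow of $\eta\xi$. In a sufficiently small Lipschitz chart, the height above the boundary graph increases strictly along integral curves of $\xi$. Hence, for $t>0$, the map $\Phi_t$ sends both $\Omega$ and $\Gamma\cap\{\eta>0\}$ into $\Omega$.

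By the group property, $(x,\tau)\mapsto\Phi_\tau(x)$ maps $(\Gamma\cap\{\eta>0\})\times(0,t)$ injectively into $\Omega\setminus\Phi_t(\Omega)$. Its Jacobian is $\eta(x)|\xi(x)\cdot\nu(x)|\det\nabla\Phi_\tau(x)$. Define

$$a(t)=\int_\Gamma\eta(x)\,\|\nabla y(\Phi_t(x))\|^p\,ds(x).$$

For $t\le1$, the area formula gives

$$\int_0^ta(\tau)\,d\tau\le C\int_{\Omega\setminus\Phi_t(\Omega)}\|\nabla y\|^p\,dx.\tag{3.4}$$

Let $\Gamma_C'$ be the set of points of $\Gamma_C$ at distance at least $3d_1$ from $\Gamma_D$. There is $t_0\in(0,1]$ such that, for almost all $t<t_0$ and all $x\in\Gamma_C'$,

$$\|y\circ\Phi_t-y\|_{L^p(\Gamma)}\le C\int_0^ta^{1/p}\,d\tau,\qquad \operatorname*{ess\,osc}_{\Gamma\cap B_t(x)}\,y\circ\Phi_t\le Ct^{1-2/p}a(t)^{1/p}.\tag{3.5}$$

For smooth $y$, the first inequality follows from $|\partial_t\Phi_t(x)|\le C\eta(x)$ and Minkowski's inequality. The second is Morrey's inequality in a two-dimensional chart of $\Gamma$. For general $y$, we approximate in $Y$ by smooth maps. Applying (3.4) to the differences shows that the corresponding functions $a^{1/p}$ converge in $L^p(0,t_0)$, and hence almost everywhere along a subsequence. This proves (3.5).

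*Step 2: removing a boundary layer.* The deformation $y\circ\Phi_t$ belongs to $\mathcal A$. Assumption 3.6 and a change of variables give

$$I_{\rm strain}(y\circ\Phi_t)\le\int_{\Phi_t(\Omega)}\hat W(x,\nabla y)\,dx+Ct .$$

By coercivity, (3.4) and (3.5), there is $c_1>0$ with

$$I(y\circ\Phi_t,u)\le I(y,u)-c_1\int_0^ta\,d\tau+Ct+C\int_0^ta^{1/p}\,d\tau.\tag{3.6}$$

After decreasing $t_0$, the choice of $d_1$ ensures that $y\circ\Phi_t$ satisfies the constraint on $\Gamma_C\setminus\Gamma_C'$. For $x\in\Gamma_C'$, put $E=\Gamma_C\cap B_t(x)$. Since $|E|\ge\kappa t^2$ and $P_\psi(y)\le Z$, Hölder's inequality gives

$$\frac1{|E|}\int_E[-y_3]_+\,ds\le C\Big(\frac Z{\gamma t^2}\Big)^{1/k}.\tag{3.7}$$

By (3.5), the means of $y$ and $y\circ\Phi_t$ over $E$ differ by at most $Ct^{-2/p}\int_0^ta^{1/p}\,d\tau$. Adding the oscillation from (3.5) bounds $V(y\circ\Phi_t)$. We insert this bound and (3.6) into Lemma 3.3. For almost all $t<t_0$, we obtain

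$$Z+c_1\int_0^ta\,d\tau\le C\Big(t+\Big(\frac Z{\gamma t^2}\Big)^{1/k}+t^{1-2/p}a(t)^{1/p}+t^{-2/p}\int_0^ta^{1/p}\,d\tau\Big).\tag{3.8}$$

*Step 3: averaging over the thickness.* Let $0<h<H\le t_0$ with $\ell:=\log(H/h)\ge1$. On $(0,H]$, define

$$\theta(t)=\min\{1,\ell^{-1}\log(H/t)\},\qquad w=-(\theta^p)'.$$

Then $w$ is a probability density on $(h,H)$, and $w(t)\le p\,\theta(t)/(\ell t)$. Since $\theta$ is non-increasing,

$$\int_\tau^Hw(t)\,dt=\theta(\tau)^p,\qquad\int_\tau^Hw(t)\,t^{-2/p}\,dt\le\frac C\ell\,\theta(\tau)\max\{\tau,h\}^{-2/p}.$$

We integrate (3.8) against $w$ and use Fubini's theorem:

$$Z+c_1\int_0^H\theta^pa\,dt\le C\Big(H+\Big(\frac Z{\gamma h^2}\Big)^{1/k}+\frac1\ell\int_0^H\theta\,a^{1/p}\max\{t,h\}^{-2/p}\,dt\Big).$$

Young's inequality allows us to absorb $Z$ and $\theta^pa$ on the left. Therefore,

$$Z+\int_0^ha\,dt\le C\Big(H+(\gamma h^2)^{-\frac1{k-1}}+\ell^{-\frac p{p-1}}\int_0^H\max\{t,h\}^{-\frac2{p-1}}\,dt\Big).\tag{3.9}$$

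*Step 4: choice of the parameters.* For $p=3$, take $h=\gamma^{-1/4}$ and $H=\gamma^{-1/8}$. Then $\ell=\frac18\log\gamma$, and the last term in (3.9) equals $\ell^{-3/2}(1+\ell)$. The other two terms decay algebraically. This proves the second assertion.

For $p>3$, put

$$b=\frac{p-3}{p-1},\qquad h=\gamma^{-\frac1{(k-1)b+2}},\qquad H=3h.$$

Each term on the right of (3.9) is then at most $Ch^b=C\gamma^{-\rho}$.

It remains to bound $V(y)$, for which only points $x\in\Gamma_C'$ matter. We apply Morrey's inequality to $(z,t)\mapsto y(\Phi_t(z))$ on the product of a boundary patch of size $h$ with $(0,h)$. This gives

$$\operatorname*{osc}_{\Gamma\cap B_h(x)}y\le Ch^{1-3/p}\Big(\int_0^ha\,dt\Big)^{1/p}\le Ch^{1-3/p+b/p}=Ch^b .$$

The mean in (3.7) with $t=h$ is also at most $Ch^b$. Hence $V(y)\le Ch^b$. ∎

## 4. The optimal control problem

Given $y_d\in L^2(\Omega;\mathbb R^3)$ and $\alpha>0$, let

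$$J(y,u)=j(y)+\frac\alpha2\|u\|_U^2,\qquad j(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)} .$$

We consider

$$\min J(y,u)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{v\in\mathcal A_c}I(v,u),\tag{4.1}$$

and denote its optimal value by $J_*$. Following [13], a scheme defines the regularized problems

$$\min J(y,u)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{v\in\mathcal A}\mathcal E_n(v,u),\qquad\mathcal E_n=I+P_n+\varphi_nj .\tag{4.2}$$

Existence follows as in [13, Thms. 4.2 and 5.6].

**Proposition 4.1.** *Problems (4.1) and (4.2) have solutions.*

*Proof.* By Theorem 2.2, $\mathcal E_n(\cdot,u)$ has a minimizer for each $u$. Along an infimizing sequence $(y_i,u_i)$ of (4.2), the controls are bounded, and comparison with $id$ bounds the strain energies. A subsequence thus has a weak limit $(y,u)\in\mathcal A\times U$. For every $v\in\mathcal A$,

$$\mathcal E_n(y,u)\le\liminf_{i\to\infty}\mathcal E_n(y_i,u_i)\le\lim_{i\to\infty}\mathcal E_n(v,u_i)=\mathcal E_n(v,u).$$

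So $(y,u)$ is feasible, and it is optimal by weak lower semicontinuity of $J$. The proof for (4.1) is the same. ∎

## 5. Convergence of the regularized solutions

**Definition 5.1.** A scheme *converges* for given data if every sequence $(y_n,u_n)$ of solutions of (4.2) has the following two properties.

- $J(y_n,u_n)\to J_*$.
- Every subsequence has a further subsequence with $y_n\rightharpoonup\bar y$ in $Y$ and $u_n\to\bar u$ in $U$, where $(\bar y,\bar u)$ solves (4.1).

### 5.1. Sufficient conditions

**Theorem 5.2.** *Let Assumptions 2.1, 3.1 and 3.2 hold. In each of the following cases, the scheme converges for all $y_d$ and $\alpha$.*

1. *The scheme is $p$-balanced.*
2. *Assumption 3.6 holds, $p>3$, and the $\psi_n$ are power potentials with $\gamma_n^{\rho}\varphi_n\to\infty$.*
3. *Assumption 3.6 holds, $p=3$, $\overline{\Gamma_C}\cap\overline{\Gamma_D}=\emptyset$, and the $\psi_n$ are power potentials with $(\log\gamma_n)^{1/2}\varphi_n\to\infty$.*

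*Proof.* Let $(y_*,u_*)$ solve (4.1). In each case, Proposition 3.5 or Theorem 3.7 gives $\Delta_n(u_*)/\varphi_n\to0$. The remaining argument is that of [13, Thm. 5.8].

A minimizer $\tilde y_n$ of $\mathcal E_n(\cdot,u_*)$ satisfies

$$m(u_*)-\Delta_n(u_*)+\varphi_nj(\tilde y_n)\le\mathcal E_n(\tilde y_n,u_*)\le m(u_*)+\varphi_nj(y_*).$$

Consequently,

$$J(y_n,u_n)\le J(\tilde y_n,u_*)\le J_*+\Delta_n(u_*)/\varphi_n.\tag{5.1}$$

Every subsequence therefore has a further subsequence with $u_n\rightharpoonup\bar u$. Comparing $y_n$ with a minimizer of $I(\cdot,\bar u)$ on $\mathcal A_c$ verifies the hypothesis of Lemma 2.4. We may thus assume $y_n\rightharpoonup\bar y$, where $(\bar y,\bar u)$ is feasible for (4.1). Then

$$J_*\le J(\bar y,\bar u)\le\liminf J(y_n,u_n)\le\limsup J(y_n,u_n)\le J_* .$$

Since $j(y_n)\to j(\bar y)$, the norms $\|u_n\|_U$ converge to $\|\bar u\|_U$. Hence $u_n\to\bar u$. As the initial subsequence was arbitrary, the whole sequence of values converges. ∎

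### 5.2. A counterexample for unbalanced schemes

Let $p\ge2$, and fix a scheme that is not $p$-balanced. We construct a clamped plate whose desired state lies between two other energy minimizers for the same load. One of these touches the obstacle with a thin spike. The penalty lowers its energy so much that no load selects a state near the desired one.

**The spike.** Put $q=\max\{p,3\}$. There are $c>0$ and a subsequence along which $\varepsilon_n=c\varphi_n$ satisfies $\psi_n(\varepsilon_n)<\infty$ and, if $p>3$, also $\varepsilon_n^{(p+3)/(p-3)}\psi_n(\varepsilon_n)\to0$. Let

$$h_n=\min\big\{\tfrac12,(\varepsilon_n/\psi_n(\varepsilon_n))^{1/2}\big\},$$

with $h_n=\frac12$ if $\psi_n(\varepsilon_n)=0$. Then $\varepsilon_nh_n^{3/q-1}\to0$ along the subsequence. Hence there is an infinite index set $\mathcal N$ with

$$h_n^2\,\psi_n(\varepsilon_n)\le\varepsilon_n\quad(n\in\mathcal N),\qquad\sum_{\mathcal N}\varepsilon_n\le\sum_{\mathcal N}\varepsilon_nh_n^{3/q-1}\le1.\tag{5.2}$$

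For $t\ge0$, define

$$\Theta(t)=\Big(1-\sum_{\mathcal N}\varepsilon_n\Big)[1-2t]_++\sum_{\mathcal N}\varepsilon_n[1-t/h_n]_+ .$$

This function is absolutely continuous and non-increasing. It satisfies $\Theta(0)=1$, $\Theta(\frac12)=0$ and $\Theta(h_n)\le1-\varepsilon_n$. The gradient of $[1-|x|/h]_+$ has $L^q(\mathbb R^3)$-norm $Ch^{3/q-1}$. Thus (5.2) gives $\Theta(|\cdot|)\in W^{1,q}(\mathbb R^3)$.

**The plate.** Let

$$\Omega=(-2,2)^2\times(1,2),\qquad Q=(-1,1)^2\times(1,2).$$

The open lateral faces form $\Gamma_D$, and $\Gamma_N=(-1,1)^2\times\{2\}$. The set $\Gamma_C$ consists of the open bottom and top faces, with $\overline{\Gamma_N}$ removed. Assumption 3.1 holds.

We write $x=(x',x_3)$, $x^0=(0,0,1)$, $\varrho=|x-x^0|$ and $e=(x-x^0)/\varrho$. Choose $\zeta\in C_c^\infty((-2,2)^2)$ with $\zeta=1$ on $[-1,1]^2$, and set

$$y^\sigma(x)=\big(x'+\sigma\mu\,\zeta(x')x',\ x_3-\sigma\Theta(\varrho)\big),\qquad0\le\sigma\le2 .$$

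The gradient is block triangular, and $\partial_3y_3^\sigma\ge1$. We can therefore fix $\mu>0$ so small that $\det\nabla y^\sigma\ge\frac12$ for all these $\sigma$.

**The material.** Let $(t_i)_{i\ge1}$ be dense in $\mathbb R$, and let $N(t)=\sum_i4^{-i}|t-t_i|^{-1}$. This function is finite almost everywhere, because $N^{1/2}\le\sum_i2^{-i}|t-t_i|^{-1/2}$ is locally integrable. Define

$$
\begin{aligned}
G(x,M)={}&\|M\|^q+\|\operatorname{Cof}M\|^q+(\det M)^q+\frac1{\det M}+\frac{|M_{12}|}{|x_1|}+\frac{|M_{21}|}{|x_2|}+\frac{|M_{31}|}{2-x_3}\\
&+\mathbf 1_Q(x)\Big(N(x_3)\big(|M_{12}|+|M_{21}|+|M_{11}-M_{22}|\big)+N(x_1)\big(|M_{13}|+|M_{23}|\big)\Big).
\end{aligned}
$$

Coefficients are set to zero on the null set where they are infinite. For $M=\nabla y^\sigma$, the second line vanishes. Moreover, $M_{12}/x_1$ and $M_{21}/x_2$ are bounded, and $M_{31}=0$ for $x_3>\frac32$. Hence there is $C_0$ with

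$$G(x,\nabla y^\sigma)\le g_0(x):=C_0\big(1+|\Theta'(\varrho)|^q\big),\qquad0\le\sigma\le2,$$

and $g_0\in L^1(\Omega)$. Next, let

$$f(t)=\begin{cases}[t]_+,&t\le\frac12,\\ t+(2t-1)^2(1-t),&\frac12\le t\le1,\\ 1,&t\ge1.\end{cases}$$

Then $f\ge0$ and $f(t)\ge\min\{t,1\}$. On $(0,\infty)$, the function $f$ is $C^1$ with $f''\ge-8$, so $f(t)+4t^2$ is convex on $\mathbb R$. We use two affine functions of the minors,

$$S(M)=\frac{M_{11}-1}\mu,\qquad T(M)=\frac{(\operatorname{Cof}M)_{33}-M_{11}-M_{22}+1}{\mu^2}.$$

For a parameter $\lambda>0$, set $\hat W=W_1+W_2+W_3$, where

$$
\begin{aligned}
W_1&=\max\{G,g_0\},\\
W_2&=\frac\lambda{|Q|}\mathbf 1_Q\,\big[f(S)+4S^2-4T\big]_+,\\
W_3&=\frac\lambda{2\pi\varrho^2}\Big(\big[e_3\cdot(Id-M)e+S\,|\Theta'(\varrho)|\big]_++|\Theta'(\varrho)|\,[S-2]_+\Big).
\end{aligned}
$$

**Lemma 5.3.** *This material satisfies Assumption 3.2, and it satisfies Assumption 2.1 whenever $s,r\le q$. The identity matrix minimizes $\hat W(x,\cdot)$ for almost every $x$.*

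*Proof.* Each $W_i$ is a convex function of the minors. Since $G\ge1$, the first four terms of $G$ give coercivity and blow-up. Moreover, $\hat W(x,M)\ge g_0(x)=\hat W(x,Id)$.

For $0\le t\le\frac12$ we have $W_1(x,D_tM)\le(1+2t)W_1(x,M)$. The term $W_2$ does not depend on the third row of $M$. Finally, $W_3$ is convex on $\mathbb M^3$, and $D_tM=(1-t)M+tD_1M$. It therefore suffices to note that

$$W_3(x,D_1M)\le2W_3(x,M)+\frac\lambda{2\pi\varrho^2}\big(1+2|\Theta'(\varrho)|\big).$$

The last term is integrable over $\Omega$, because $\int_0^\infty|\Theta'|\,dt=1$. ∎

From now on we take $s,r\le q$, so that $y^\sigma\in\mathcal A$. The singular coefficients in $G$ leave only one horizontal degree of freedom in $Q$.

**Lemma 5.4.** *Let $y\in\mathcal A$ have finite strain energy. Then $y_3=2$ on the top face, and there is $\sigma=\sigma(y)\in\mathbb R$ with $(y_1,y_2)=(1+\mu\sigma)x'$ in $Q$. If $y\in\mathcal A_c$, then also*

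$$\int_\Omega W_3(x,\nabla y)\,dx\ge\lambda[\sigma-1]_+.\tag{5.3}$$

*Proof.* Let $z$ be one of $\partial_2y_1$, $\partial_1y_2$ and $\partial_1y_1-\partial_2y_2$, and let $\phi\in C_c^\infty((-1,1)^2)$. Integration by parts shows that $t\mapsto\int\phi(x')z(x',t)\,dx'$ has a continuous representative on $(1,2)$. Its absolute value is integrable against $N$, so it vanishes at every $t_i\in(1,2)$. Hence $z=0$ in $Q$.

Slicing in $x_1$ shows in the same way that $\partial_3y_1=\partial_3y_2=0$ in $Q$. Thus, in $Q$, the component $y_1$ depends only on $x_1$ and $y_2$ only on $x_2$. Their derivatives agree, and so they equal a constant $1+\mu\sigma$.

The $L^1$-norm of $y_1-x_1$ on the slice $\Omega\cap\{x_1=t\}$ is continuous in $t$. By the Dirichlet condition, it is at most four times the $L^1$-norm of $\partial_2y_1$ on almost every slice. It is therefore integrable against $1/|t|$, and must vanish at $t=0$. Likewise, $y_2=0$ on $\{x_2=0\}$ and $y_3=2$ on $\{x_3=2\}$. This proves the first assertion.

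Now let $y\in\mathcal A_c$ and $v=x_3-y_3\in W^{1,3}(\Omega)$. The function $v-\sigma\Theta(\varrho)$ vanishes on the lateral and top faces. Since $S(\nabla y)=\sigma$ wherever $\Theta'(\varrho)\ne0$,

$$W_3(x,\nabla y)\ge\frac\lambda{2\pi\varrho^2}\big[\partial_\varrho(v-\sigma\Theta)\big]_+ .$$

Let $\Sigma_h=\Omega\cap\partial B_h(x^0)$ with $h<\frac12$. We integrate along the rays from $\Sigma_h$ to the lateral and top faces and obtain

$$\frac1{|\Sigma_h|}\int_{\Sigma_h}v\,ds\ge\sigma\Theta(h)-\frac1\lambda\int_\Omega W_3(x,\nabla y)\,dx .$$

By the scaled trace and Poincaré inequalities, the mean on the left differs from the mean of $v$ over the disc $\Gamma_C\cap B_h(x^0)$ by at most $C\|\nabla v\|_{L^3(\Omega\cap B_h(x^0))}$. On this disc $v\le1$. Letting $h\to0$ and using $W_3\ge0$ proves (5.3). ∎

**Proposition 5.5.** *Let $y_d=y^{1/2}$. There are $\lambda,\alpha>0$ such that $J_*\le\mu^2/24$, whereas*

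$$j(y)\ge\mu^2/12$$

*for all $n\in\mathcal N$, $u\in U$ and $0\le\varphi\le\varphi_n$, and every minimizer $y$ of $I(\cdot,u)+P_n+\varphi j$ on $\mathcal A$.*

*Proof.* The number $C_1=\max_{0\le\sigma\le2}j(y^\sigma)$ does not depend on $\lambda$. Fix $\lambda>\pi+8C_1/c$, and put

$$I_0(u)=\int_\Omega g_0\,dx-\int_{\Gamma_N}u\cdot x\,ds,\qquad F(u)=\mu\int_{\Gamma_N}(u_1x_1+u_2x_2)\,ds .$$

If $y$ has finite energy and $\sigma=\sigma(y)$, then $S(\nabla y)=\sigma$ and $T(\nabla y)=\sigma^2$ in $Q$. Lemma 5.4 therefore gives

$$I(y,u)\ge I_0(u)+\lambda f(\sigma)-\sigma F(u)+\int_\Omega W_3(x,\nabla y)\,dx.\tag{5.4}$$

For $y=y^\sigma$, equality holds and the last integral is zero.

Choose $\bar u\in U$ with $F(\bar u)=\lambda$. By (5.3), (5.4) and $f(\sigma)\ge\min\{\sigma,1\}$, we have $I(\cdot,\bar u)\ge I_0(\bar u)$ on $\mathcal A_c$. Equality holds at $y^{1/2}\in\mathcal A_c$. Hence $J_*\le\frac\alpha2\|\bar u\|_U^2$, which is at most $\mu^2/24$ for small $\alpha$.

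Now let $y$ minimize $\mathcal E=I(\cdot,u)+P_n+\varphi j$, and suppose that $\sigma=\sigma(y)\in[\frac14,\frac34]$. The deformation $y^{1+\varepsilon_n}$ violates the constraint by at most $\varepsilon_n$, and only in the disc of radius $h_n$ around $x^0$. By (5.2), $P_n(y^{1+\varepsilon_n})\le\pi\varepsilon_n$. With $A=\lambda-F(u)$, we find

$$
\begin{aligned}
\mathcal E(y)&\ge I_0(u)+\sigma A,\\
\mathcal E(y^0)&\le I_0(u)+C_1\varphi_n,\\
\mathcal E(y^{1+\varepsilon_n})&\le I_0(u)+(1+\varepsilon_n)A-(\lambda-\pi)\varepsilon_n+C_1\varphi_n .
\end{aligned}
$$

Set $\vartheta=\sigma/(1+\varepsilon_n)\in[\frac18,\frac34]$. Minimality gives $\mathcal E(y)\le(1-\vartheta)\mathcal E(y^0)+\vartheta\,\mathcal E(y^{1+\varepsilon_n})$. All terms containing $u$ cancel, and we are left with

$$\tfrac18(\lambda-\pi)\,c\varphi_n\le C_1\varphi_n .$$

This contradicts the choice of $\lambda$. Thus $|\sigma(y)-\frac12|>\frac14$, and

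$$j(y)\ge\frac{\mu^2}{32}\int_Q|x'|^2\,dx=\frac{\mu^2}{12}.\qquad∎$$

### 5.3. The convergence criterion

We can now characterize the convergent schemes.

**Theorem 5.6.** *Let $p\ge2$. A scheme converges for all data $(\Omega,\Gamma_D,\Gamma_N,\Gamma_C,\hat W,y_d,\alpha)$ that satisfy Assumptions 2.1, 3.1 and 3.2 with this exponent $p$ if and only if it is $p$-balanced.*

*Proof.* Sufficiency is the first case of Theorem 5.2. If the scheme is not $p$-balanced, Lemma 5.3 and Proposition 5.5 provide admissible data with $J(y_n,u_n)\ge J_*+\mu^2/24$ for all $n\in\mathcal N$. ∎

Following [13], call a feasible pair $(y,u)$ of (4.1) *reachable* if every sequence $\gamma_n\to\infty$ has a subsequence along which there are loads $u_n\to u$ and corresponding penalized minimizers $y_n\rightharpoonup y$ for the power potential. Let $\mathcal R$ be the set of these pairs. The reachability assumption of [13] states that $\inf_{\mathcal R}J=J_*$.

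**Corollary 5.7.** *Consider power potentials with a fixed $k>1$.*

1. *For $p>3$, a scheme converges for all data in Theorem 5.6 if and only if $\liminf\gamma_n^{\rho_0}\varphi_n>0$. In particular, the endpoint weight $\varphi_n=\gamma_n^{-\rho_0}$ is admissible.*
2. *For $2\le p\le3$, no scheme converges for all these data.*
3. *For every $p\ge2$, there are such data with $\inf_{\mathcal R}J>J_*$.*

*Proof.* The first two statements follow by inserting (2.1) into (1.1). For the third, take $\gamma_n=n$ and $\varphi_n=n^{-1/k}$. This scheme is not $p$-balanced. Apply Proposition 5.5 with $\varphi=0$. The state of every reachable pair is a weak limit of penalized minimizers with indices in $\mathcal N$. By the compact embedding $Y\subset L^2(\Omega)$, it satisfies $j(y)\ge\mu^2/12$, whereas $J_*\le\mu^2/24$. ∎

The counterexample allows $p=s=r=2$, as well as $s=q$ with $r^{-1}=p^{-1}+s^{-1}$, the relation required in [13]. Its reference configuration minimizes the unloaded energy.

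## 6. Examples

Let Assumption 3.1 hold, and consider

$$\hat W(M)=a_1\|M\|^p+a_2\|\operatorname{Cof}M\|^2+a_3(\det M)^2-a_4\log\det M,\qquad a_i>0 .$$

Up to an additive constant, this energy has the properties required in Assumption 2.1. It is isotropic and satisfies (3.1), so Assumptions 3.2 and 3.6 hold.

**The Mooney–Rivlin model, $p=2$.** Fix $\Lambda>0$, set $\delta=\Lambda\gamma^{-1/(k-1)}$, and use a potential with limited penetration in the sense of [6]:

$$\psi(t)=\frac\gamma k\,\frac{[t]_+^k}{1-t/\delta}\quad(t<\delta),\qquad\psi(t)=\infty\quad(t\ge\delta).$$

The scheme is $2$-balanced, and hence converges, whenever $\gamma^{1/(k-1)}\varphi\to\infty$. This includes the values $k=3$ and $\varphi=\gamma^{-1/4}$ chosen for the computations in [13]. For these, (3.3) bounds the energy error by $C\gamma^{-1/2}$, and (5.1) bounds the regularized optimal value by $J_*+C\gamma^{-1/4}$.

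**The power potential, $p\ge3$.** For $p=3$ and separated contact and Dirichlet boundaries, the weight $\varphi=(\log\gamma)^{-1/3}$ gives convergence. For $p=4$ and $k=3$, every weight $\gamma^{-\vartheta}$ with $0<\vartheta<\frac18$ does so. The a-priori estimate of [13] covers $\vartheta<\frac1{10}$.

**Exponential stiffening.** Adding $\exp(\|M\|^2)$ to $\hat W$ destroys (3.1). Assumption 3.2 remains valid, since this term decreases under vertical compression. The energy is now coercive for every finite $p$. By Corollary 5.7, the power potential converges with each weight $\gamma^{-\vartheta}$, $0<\vartheta<1/(k+1)$.

## 7. Conclusion and open questions

Under Assumptions 2.1, 3.1 and 3.2, condition (1.1) describes exactly the schemes that converge for all data. For $p\le3$, it requires the potential to limit the penetration to a depth that is small compared with the weight. If inner variations are available, the power potential admits smaller weights for $p>3$, and it admits explicit weights for $p=3$ when the contact and Dirichlet boundaries are separated.

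The necessity result concerns the whole class of materials, and an unbalanced scheme may still converge for a particular one. We do not know whether reachability can fail for a homogeneous frame-indifferent material, or whether the exponent (1.2) is optimal. An explicit weight for the unmodified power potential in the Mooney–Rivlin case also remains to be found.

## References

[1] J.M. Ball, Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* **63** (1977) 337–403.

[2] J.M. Ball, Some open problems in elasticity, in *Geometry, Mechanics, and Dynamics*. Springer (2002) 3–59.

[3] F. Chouly and P. Hild, On convergence of the penalty method for unilateral contact problems. arXiv:1204.4136 (2012).

[4] P.G. Ciarlet, *Mathematical Elasticity, Vol. I: Three-Dimensional Elasticity*. North-Holland (1988).

[5] P.G. Ciarlet and J. Nečas, Unilateral problems in nonlinear, three-dimensional elasticity. *Arch. Ration. Mech. Anal.* **87** (1985) 319–338.

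[6] C. Eck, J. Jarušek and J. Stará, Normal compliance contact models with finite interpenetration. *Arch. Ration. Mech. Anal.* **208** (2013) 25–57.

[7] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman (1985).

[8] M. Hintermüller, A. Schiela and W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.* **24** (2014) 108–126.

[9] J. Jarušek, Static semicoercive normal compliance contact problem with limited interpenetration. *Z. Angew. Math. Phys.* **66** (2015) 2161–2172.

[10] S. Krömer and J. Valdman, Surface penalization of self-interpenetration in linear and nonlinear elasticity. arXiv:2302.06268 (2023).

[11] P. Loridan and J. Morgan, Weak via strong Stackelberg problem: new results. *J. Global Optim.* **8** (1996) 263–287.

[12] L. Lubkoll, A. Schiela and M. Weiser, An optimal control problem in polyconvex hyperelasticity. *SIAM J. Control Optim.* **52** (2014) 1403–1422.

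[13] A. Schiela and M. Stoecklein, Optimal control of static contact in finite strain elasticity. *ESAIM: COCV* **26** (2020) 95.

[14] M. Stöcklein, *Optimal Control of Static Contact in Finite Strain Elasticity*. Ph.D. thesis, Universität Bayreuth (2020).
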